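# The Winner's Curse in Mendelian Randomization with Imperfectly Known Linkage Disequilibrium: A Cube-Root Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization removes the winner's curse caused by linkage disequilibrium (LD) clumping when the LD matrices are known exactly. We determine what remains possible when they are known only up to an error $\delta\le1$ in operator norm. The model has Gaussian two-sample summary data with common standard errors and a bounded causal effect. SNPs form independent clusters of size $J$, and at least $s$ clusters contain a SNP whose squared standardized effect is at least $\kappa$. Pleiotropic effects have mean zero and bounded variance. They may be dependent within clusters and differently distributed across clusters.

We prove that the minimax absolute error for the causal effect has order
$$\sqrt{K_*/(s\kappa)},\qquad K_*=\min\{J,\ \max\{1,(s\delta^2/\kappa)^{1/3}\}\}.$$
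This holds when $s$ is at most half the number of clusters, $\kappa$ exceeds a constant multiple of the logarithm of the number of SNPs, and $\delta$ is at most both $\kappa/\log^5J$ and the smallest eigenvalue of the reference matrices. Between the known-LD rate and the rate of blind pruning, the optimal error therefore decays as $s^{-1/3}$. A rerandomized estimator that caps the weight of each cluster attains the bound.

**Keywords:** Mendelian randomization, post-selection inference, LD clumping, minimax lower bound, Stein kernel.

## I. Introduction

### I.1. Motivation

Ma, Wang and Wu [6] remove the winner's curse from two-sample Mendelian randomization (MR) by adding noise before instrument selection and Rao–Blackwellizing afterwards. For independent SNPs, their rerandomized inverse variance weighted (RIVW) estimator has error of order $(p_\lambda\kappa_\lambda)^{-1/2}$. Here $p_\lambda$ is the number of selected instruments and $\kappa_\lambda$ is their average strength (Theorem S.3). Labels beginning with "S." refer to the supplement of [6].

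Independent SNPs must first be extracted from correlated ones. *Clumping* keeps the most significant SNP of each cluster and so creates a second winner's curse. *Pruning* chooses without looking at the effect estimates and may discard the strong SNPs. Both costs appear in a same-trait analysis in [6], where the true effect is 1. After standard clumping, RIVW uses 896 instruments and gives the interval $(0.835,0.910)$. After standard pruning, it uses 63 instruments and its standard error nearly triples (Tables S.2 and S.3).

Lemma S.16 corrects the clumping bias exactly, provided the covariance matrices are known. In applications these matrices usually come from a reference panel. We ask how accurate the reference must be for any estimator to retain the rate of Theorem S.3, and what the best rate is otherwise.

### I.2. Contributions

First, exact correction is fragile. If an estimator based on the exposure data is unbiased after selection throughout a neighborhood of the reference matrix, and at most one SNP per cluster is kept, then the selection rule is equivalent to pruning followed by a single-SNP screen (Theorem 1).

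Second, we find the minimax rate over all estimators, including biased ones and those that use the outcome data for selection (Theorems 2 and 3). Under the conditions in the abstract, there are three regimes.

| LD error | Minimax absolute error |
|---|---|
| $\delta\le\sqrt{\kappa/s}$ | $(s\kappa)^{-1/2}$ |
| $\sqrt{\kappa/s}\le\delta\le\sqrt{J^3\kappa/s}$ | $\{\delta/(s\kappa^2)\}^{1/3}$ |
| $\delta\ge\sqrt{J^3\kappa/s}$ | $\{J/(s\kappa)\}^{1/2}$ |

Third, once $s\ge J^5\kappa/\delta^2$, the last rate holds without the eigenvalue and $\log^5J$ restrictions. Keeping one SNP per cluster uniformly at random is then rate optimal (Corollary 1).

### I.3. Existing literature

Adding and subtracting Gaussian noise is a standard device in selective inference [4, 8, 13]. The correlated-instrument correction in [6] builds on [9]. Later work extends rerandomized MR to invalid instruments [16] and to sample structure [5]. Liu et al. [5] also weaken the strength condition of Theorem S.3 and obtain the sharper bound conjectured after Lemma S.12. Both extensions assume independent SNPs and use pruning, so neither addresses the present question.

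Stallard, Todd and Whitehead [10] show that no conditionally unbiased estimator exists after choosing the larger of two normal means. The closest impossibility result is due to Dharamshi et al. [2]: a single Gaussian vector with unknown covariance cannot be split nontrivially into independent pieces. That result excludes one method of correction and does not bound the risk of estimating a parameter shared across clusters. The effect of correlation on selection bias is studied in [12], and the sensitivity of MR tests to a wrong LD matrix is examined numerically in [7, 15]. We know of no earlier minimax rate for MR under the LD uncertainty considered here.

The lower bound uses the classical method of two priors [14] and a variant of the notion of a Stein kernel [3]. Its main ingredient is an approximate Stein kernel with zero diagonal (Lemma 2).

## II. Setup and Notation

There are $G$ clusters of $J$ SNPs, and $p=GJ$. In cluster $g$ we observe the estimated SNP-exposure and SNP-outcome associations $\hat\gamma_g,\hat\Gamma_g\in\mathbb R^J$. Within each study, all SNPs have the same standard error, which we scale to one. The causal effect satisfies $|\beta|\le1$ on this scale.

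**Assumption 1** *The clusters are independent, and*
$$\hat\gamma_g=\gamma_g+e_{X_g},\qquad \hat\Gamma_g=\beta\gamma_g+\alpha_g+e_{Y_g}.$$
*The vector $\gamma_g$ is fixed, and $e_{X_g},e_{Y_g},\alpha_g$ are independent. Both $e_{X_g}$ and $e_{Y_g}$ are $\mathcal N(0,\Sigma_g)$ for a correlation matrix $\Sigma_g$. Moreover, $\mathbb E[\alpha_g]=0$ and $\max_j\mathbb V[\alpha_{gj}]\le1$.* ■

This is balanced pleiotropy expressed through moment conditions. The law of $\alpha_g$ is unknown and may vary with $g$, and its coordinates may be dependent.

**Assumption 2** *For known correlation matrices $\Omega_g$ and some $0\le\delta\le1$, we have $\|\Sigma_g-\Omega_g\|\le\delta$ for all $g$.* ■

**Assumption 3** *At least $s\ge1$ clusters satisfy $\|\gamma_g\|_\infty^2\ge\kappa$, where $\kappa\ge1$.* ■

The strong clusters, and the strong SNPs within them, are unknown. The quantities $s$ and $\kappa$ play the roles of $p_\lambda$ and $\kappa_\lambda$. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3, and define
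$$\mathcal R=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E|\hat\beta-\beta|,\qquad K_*=\min\Big\{J,\ \max\big\{1,(s\delta^2/\kappa)^{1/3}\big\}\Big\}.$$
The infimum includes randomized estimators, which may depend on $s,\kappa,\delta$ and the $\Omega_g$.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $M^\circ$ is $M$ with its diagonal set to zero. The Jacobian of a vector field is $(\nabla f)_{jl}=\partial_lf_j$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## III. Exact Bias Removal after Clumping

Consider one cluster and drop $g$. A *procedure* uses $\hat\gamma$ and auxiliary randomness to select at most one SNP, denoted $j^*$, and to report an estimate $\tilde\gamma$ of its effect. Write $\omega_j(x)=\mathbb P[j^*=j\mid\hat\gamma=x]$.

**Theorem 1** *Let $\hat\gamma\sim\mathcal N(\gamma,\Sigma)$ and $\delta>0$. Suppose that*
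$$\mathbb E\big[(\tilde\gamma-\gamma_j)\mathbf 1(j^*=j)\big]=0$$
*for all $j$, all $\gamma\in\mathbb R^J$ and all correlation matrices with $\|\Sigma-\Omega\|\le\delta$. Then $\omega_j(x)=\pi_j\psi_j(x_j)$ almost everywhere, where $\pi_j\ge0$, $\sum_j\pi_j\le1$ and $0\le\psi_j\le1$.* ■

Such a rule amounts to drawing a candidate with fixed probabilities $\pi_j$ and screening it by its own statistic. Some SNP is then selected with probability at most $1/J$, however strong it is.

**Remark 1** The estimator of Lemma S.16 has a first-order bias under LD error. Take $J=2$, $\Omega=I$, true correlation $\rho$, $\gamma=(m,m)^\top$, and pseudo SNPs $Z\sim\mathcal N(0,\eta^2I)$. Put $U=\hat\gamma+Z$.

When SNP 1 is selected, that estimator is the conditional mean of $\hat\gamma_1-Z_1/\eta^2$ given $\hat\gamma_1$, $U_2$ and selection. This remains true for every $\rho$, because $Z_1$ is independent of $(\hat\gamma_1,U_2)$. As $m\to\infty$ with a fixed cutoff, selection reduces to $U_1>U_2$. Since $\mathrm{Cov}(\hat\gamma_1-Z_1/\eta^2,U_1-U_2)=-\rho$, the conditional bias tends to
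$$-\rho\big/\sqrt{\pi(1+\eta^2-\rho)}.$$
Averaging over many such clusters does not reduce it. ■

## IV. Capped Rerandomized Estimator

Theorem 1 suggests keeping several SNPs per cluster and accepting a controlled bias. As in [6] with $\eta=1$, draw independent $Z_g\sim\mathcal N(0,\Omega_g)$ and set
$$U_g=\hat\gamma_g+Z_g,\qquad \hat\gamma_{g,\mathrm{ini}}=\hat\gamma_g-Z_g.$$
Let $\lambda=\sqrt\kappa/3$, and let $h$ be the odd function with
$$h(x)=0\ \text{ on }[0,\lambda],\qquad h(x)=\sin^2\frac{\pi(x-\lambda)}{2\lambda}\ \text{ on }[\lambda,2\lambda],\qquad h(x)=1\ \text{ on }[2\lambda,\infty).$$
We apply $h$ to vectors coordinatewise. For a cap $K\in[1,\infty]$, define
$$w(x)=\frac{h(x)}{1+\|h(x)\|_1/K},\qquad \tilde\beta_K=\frac{\sum_gw(U_g)^\top\hat\Gamma_g}{\sum_gw(U_g)^\top\hat\gamma_{g,\mathrm{ini}}}.$$
Let $\hat\beta_K$ be the projection of $\tilde\beta_K$ onto $[-1,1]$, with value zero if the denominator vanishes.

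With $K=1$, each cluster has total weight at most one, as under clumping. With $K=\infty$, each weight depends on a single SNP, and LD error does not bias the estimating equation.

**Theorem 2** *Under Assumptions 1–3, suppose that $\kappa\ge C_0\log(2p)$ for a sufficiently large absolute constant $C_0$. If $\min(K,J)\le s$, then*
$$\mathbb E|\hat\beta_K-\beta|\lesssim\sqrt{\frac{\min(K,J)}{s\kappa}}+\frac{\delta}{K\kappa}.$$
*In particular, take $K=K_*$ if $s\delta^2/\kappa<J^3$, and $K=\infty$ otherwise. Then $\mathbb E|\hat\beta_K-\beta|\lesssim\sqrt{K_*/(s\kappa)}$.* ■

The first term grows with $K$ because a few clusters with many significant SNPs can dominate the estimator. The second term is the residual winner's curse. No eigenvalue condition is needed.

## V. Minimax Lower Bound

The next result shows that no estimator avoids this trade-off.

**Theorem 3** *Suppose that $s\le G/2$ and*
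$$\delta\le\min_g\lambda_{\min}(\Omega_g),\qquad \delta\log^5J\le\kappa.\tag{1}$$
*There is an absolute constant $c>0$ such that every estimator satisfies*
$$\sup_{\mathcal P}\ \mathbb P\Big[|\hat\beta-\beta|\ge c\sqrt{K_*/(s\kappa)}\Big]\ge\frac14.$$ ■

The proof disguises a change in $\beta$ as a change in LD. The marginal variances are known, so only off-diagonal entries can be changed, and the disguise cannot be perfect. With $k$ SNPs per cluster, we reduce the Kullback–Leibler divergence caused by a change $\epsilon$ in $\beta$ from order $\epsilon^2\kappa$ to order $\epsilon^2\kappa/k$ per cluster. This requires an LD error of order $\epsilon\kappa k$. Solving $s\epsilon^2\kappa/k\asymp1$ and $\epsilon\kappa k\asymp\delta$ gives the cube root.

**Corollary 1** *Suppose that $J\ge2$, $s\le G/2$ and $\kappa\ge C_0\log(2p)$.*

*(i) If (1) holds, then $\mathcal R\asymp\sqrt{K_*/(s\kappa)}$.*

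*(ii) For arbitrary reference matrices, if $\delta>0$ and $s\ge J^5\kappa/\delta^2$, then $\mathcal R\asymp\sqrt{J/(s\kappa)}$.*

*(iii) Keep one uniformly chosen SNP per cluster and compute $\hat\beta_1$ from these SNPs. If $s\ge J\kappa$, the risk is $\lesssim\sqrt{J/(s\kappa)}$, whatever the matrices $\Sigma_g$. This estimator is therefore rate optimal in (ii), and in (i) when $K_*=J$.* ■

In the setting of (i) with $J\to\infty$, the rate $(s\kappa)^{-1/2}$ is attainable if and only if $\delta=O(\sqrt{\kappa/s})$.

**Remark 2** The lower bound extends to every larger model, including entrywise LD errors of size $\delta$. Its proof uses the freedom in Assumption 1: pleiotropy is dependent within clusters, and its law varies across them. As in Assumption S.7, no relation between $\gamma_g$ and $\Sigma_g$ is imposed. We make no lower-bound claim for models with absent or identically distributed pleiotropy. The estimator is tuned with $s,\kappa,\delta$, and we do not study adaptation or its limiting distribution. ■

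## VI. Auxiliary Lemmas

The first lemma is due to Stein [11]; see also [1].

**Lemma 1** *Let $z\sim\mathcal N(0,I_d)$, and let $F:\mathbb R^d\to\mathbb R^d$ be bounded and continuously differentiable with bounded Jacobian. Then $z^\top F(z)-\mathrm{tr}\,\nabla F(z)$ has mean zero and variance $\mathbb E\|F(z)\|_2^2+\mathbb E\,\mathrm{tr}[(\nabla F(z))^2]$.* ■

**Lemma 2** *There is an absolute constant $C_1\ge1$ with the following property. For each integer $k\ge3$, there is a random element $L=(t,r,M_0,M_1)$, with $t\in[0,2]^k$, $r\in\mathbb R^k$ and $M_0,M_1$ positive semidefinite, such that:*

*(i) $\mathbb P[\|t\|_\infty\ge1/8]\ge7/8$ and $\mathbb E\|r\|_\infty^2\le C_1/k$;*

*(ii) $\|M_i\|\le C_1k$ and $\max_j(M_i)_{jj}\le C_1\log^3k$ for $i=0,1$;*

*(iii) for every smooth $f:\mathbb R^k\to\mathbb R^k$,*
$$\mathbb E\big[(t-r)^\top f(t)\big]=\mathbb E\sum_{j\ne l}(M_0-M_1)_{jl}\,\partial_lf_j(t).$$ ■

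The order $1/k$ in (i) is the best possible. Taking $f(t)=t$ in (iii) and applying Cauchy–Schwarz gives $\mathbb E\|t\|_2^2\le k\,\mathbb E\|r\|_\infty^2$.

The last lemma concerns one cluster with reference matrix $\Omega$. Its nuisance parameter consists of $\gamma$, $\Sigma$ and the law of $\alpha$.

**Lemma 3** *Let $16\le k\le J$, $0<\delta\le\lambda_{\min}(\Omega)$, $\kappa\ge\max\{1,\delta\log^5k\}$ and $0<c_*\le1/20$. Set*
$$\epsilon=\frac{c_*\delta}{512C_1k\kappa},\qquad\beta_0=\frac12,\qquad\beta_1=\frac12+\epsilon.$$
*There are priors $\Pi_0,\Pi_1$ on the nuisance parameter with the following properties.*

*(i) Under each prior, $\Sigma$ is a correlation matrix with $\|\Sigma-\Omega\|\le\delta$, and $\alpha$ has mean zero, almost surely.*

*(ii) For $i=0,1$,*
$$\Pi_i\big[\|\gamma\|_\infty^2\ge\kappa\big]\ge\frac34,\qquad \Pi_i\Big[\max_j\mathbb V[\alpha_j]>1\Big]\le2k\exp\Big(-\frac{\kappa}{24c_*^2\delta^2\log^4k}\Big).$$

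*(iii) If $P_i$ is the marginal law of $(\hat\gamma,\hat\Gamma)$ under $\beta_i$ and $\Pi_i$, then $\mathrm{KL}(P_0,P_1)\lesssim c_*^2\delta^2/(k^3\kappa)$.* ■

## VII. Proofs

### VII.1. Proof of Theorem 1

Moving $\Omega$ slightly toward $I$ shows that the permitted matrices include a relatively open set of positive definite correlation matrices. Fix $\Sigma$ in this set, and let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Put $f_j(x)=\mathbb E[\tilde\gamma\mathbf 1(j^*=j)\mid\hat\gamma=x]$. At $\gamma=\Sigma y$, the hypothesis reads
$$\int f_j(x)\phi_\Sigma(x)e^{y^\top x}dx=(\Sigma y)_j\int\omega_j(x)\phi_\Sigma(x)e^{y^\top x}dx.$$
Both integrals converge absolutely for all real $y$, so the identity extends analytically to complex $y$. Uniqueness of Fourier transforms gives $f_j\phi_\Sigma=-\sum_l\Sigma_{jl}\partial_l(\omega_j\phi_\Sigma)$ in the sense of distributions. Equivalently,
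$$f_j=x_j\omega_j-\sum_l\Sigma_{jl}\,\partial_l\omega_j.$$

Neither $f_j$ nor $\omega_j$ depends on $\Sigma$. Varying the pair $\Sigma_{jl}=\Sigma_{lj}$ shows that $\partial_l\omega_j=0$ for $l\ne j$. Thus $\omega_j$ is almost everywhere a function of $x_j$. Let $\pi_j$ be its essential supremum. Since $\sum_j\omega_j(x_j)\le1$ for almost every $x$, we have $\sum_j\pi_j\le1$. ■

### VII.2. Proof of Theorem 2

Write $\bar K=\min(K,J)$, $w_g=w(U_g)$, $T=\sum_g\|w_g\|_1$ and $\tau=\mathbb E[T]$. Note that $\|w_g\|_1\le\bar K$. Define
$$Q=\sum_gw_g^\top\gamma_g,\qquad N_1=\sum_gw_g^\top(\alpha_g+e_{Y_g}),\qquad N_2=\sum_gw_g^\top(\hat\gamma_{g,\mathrm{ini}}-\gamma_g).$$
Then $\tilde\beta_K-\beta=(N_1-\beta N_2)/(Q+N_2)$. Whenever $Q>0$,
$$|\hat\beta_K-\beta|\le4(|N_1|+|N_2|)/Q.\tag{2}$$
If $|N_2|\le Q/2$, this follows from the ratio formula. Otherwise it follows from $|\hat\beta_K-\beta|\le2$.

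**The denominator.** Let $\mathcal E=\{\max_g\|U_g-\gamma_g\|_\infty\le\lambda/2\}$. Then $\mathbb P[\mathcal E^c]\le2pe^{-\kappa/144}$. For $C_0=432$, this is at most $(2p)^{-1}e^{-\kappa/432}$, which is at most $1/2$ and is $\lesssim(s\kappa)^{-1/2}$.

On $\mathcal E$, every SNP with nonzero weight has $\mathrm{sign}(U_{gj})\gamma_{gj}\ge\lambda/2$. Every strong cluster has $\|h(U_g)\|_1\ge1$, and hence $\|w_g\|_1\ge1/2$. Therefore
$$Q\ge\lambda T/2\quad\text{and}\quad T\ge s/2\quad\text{on }\mathcal E,\qquad\text{and}\qquad\tau\ge s/4.$$
Chernoff's inequality and $\bar K\le s$ give $\mathbb P[T\le\tau/2]\le e^{-\tau/(8\bar K)}\lesssim(s/\tau)^2$. It follows that
$$\mathbb E[T^{-2}\mathbf 1_{\mathcal E}]\lesssim\tau^{-2},\qquad \mathbb E[T^2]\le\tau^2+\bar K\tau\lesssim\tau^2.\tag{3}$$

**The numerator.** Conditioning on the $U_g$ gives $\mathbb E[N_1^2]\le2\sum_g\mathbb E\|w_g\|_1^2\le2\bar K\tau$.

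For $N_2$, put $S(x)=\|h(x)\|_1$ and $\varphi=(1+S/K)^{-1}$. Then $\|w\|_1=\varphi S$ and
$$\nabla w=\varphi\,\mathrm{diag}(h'(x_j))-K^{-1}\varphi^2\,h\,(\nabla S)^\top.$$
We have $\|h\|_2^2\le S$ and $\|\nabla S\|_2^2=\sum_jh'(x_j)^2\le\pi^2S/\lambda^2$. The matrix $D_g=\Sigma_g-\Omega_g$ has zero diagonal, so only the rank-one term contributes to $\mathrm{tr}(D_g\nabla w)$. Using also $\sqrt S/(K+S)\le1$, we obtain
$$|\mathrm{tr}(D_g\nabla w)|\le\frac{\pi\delta}{K\lambda}\|w\|_1,\qquad\|\nabla w\|_F^2\le\frac{4\pi^2}{\lambda^2}\|w\|_1.\tag{4}$$

Write $U_g-\gamma_g=B_+z$ and $\hat\gamma_{g,\mathrm{ini}}-\gamma_g=B_-z$, where $z\sim\mathcal N(0,I_{2J})$ and $B_\pm=(\Sigma_g^{1/2},\pm\Omega_g^{1/2})$. Then $B_+B_-^\top=D_g$. Lemma 1 with $F(z)=B_-^\top w(\gamma_g+B_+z)$ shows that
$$w_g^\top(\hat\gamma_{g,\mathrm{ini}}-\gamma_g)-\mathrm{tr}\big(D_g\nabla w(U_g)\big)$$
has mean zero and variance at most
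$$2\,\mathbb E\|w_g\|_1^2+\delta^2\,\mathbb E\|\nabla w(U_g)\|_F^2\lesssim\bar K\,\mathbb E\|w_g\|_1.$$
These variables are independent across clusters. By (4), the sum of the trace terms is at most $\pi\delta T/(K\lambda)$ in absolute value. Hence (3) gives
$$(\mathbb E[N_2^2])^{1/2}\lesssim\sqrt{\bar K\tau}+\delta\tau/(K\lambda).$$

**Conclusion.** By (2), (3) and Cauchy–Schwarz,
$$\mathbb E|\hat\beta_K-\beta|\lesssim\frac1{\lambda\tau}\Big(\sqrt{\bar K\tau}+\frac{\delta\tau}{K\lambda}\Big)+\mathbb P[\mathcal E^c]\lesssim\sqrt{\frac{\bar K}{s\kappa}}+\frac\delta{K\kappa}.$$
The stated choice of $K$ has $\bar K=K_*\le s$ and $K^3\ge s\delta^2/\kappa$. The second term is then no larger than the first. ■

### VII.3. Proof of Theorem 3

We use the following standard bound. If $P_0,P_1$ are laws of the data and $\beta_1-\beta_0=\epsilon>0$, then Pinsker's inequality gives
$$\sum_{i=0}^1P_i\big[|\hat\beta-\beta_i|\ge\epsilon/2\big]\ge1-\sqrt{\mathrm{KL}(P_0,P_1)/2}.\tag{5}$$

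**Case $K_*<16$.** Take $\Sigma_g=\Omega_g$. For $g\le s$, let $\gamma_g=(\sqrt\kappa,0,\dots,0)^\top$ and $\alpha_g=(z_g,0,\dots,0)^\top$ with $z_g\sim\mathcal N(0,1)$. Set $\gamma_g=\alpha_g=0$ otherwise. Changing $\beta$ from $0$ to $(s\kappa)^{-1/2}$ has the same effect on the data as shifting each $z_g$ by $s^{-1/2}$. The divergence is at most $1/2$, and (5) proves the claim.

**Case $K_*\ge16$.** Let $k=\lfloor K_*\rfloor$, and decrease $\delta$ to $(k^3\kappa/s)^{1/2}$. This shrinks $\mathcal P$ and preserves (1). We now have $s=k^3\kappa/\delta^2\ge16^3$.

Under hypothesis $i$, set $\beta=\beta_i$ and draw the parameters of the first $2s$ clusters independently from the priors of Lemma 3. In the other clusters, set $\gamma_g=\alpha_g=0$ and $\Sigma_g=\Omega_g$. The divergence between the two marginal laws is $\lesssim c_*^2$, and is at most $1/8$ for a small absolute $c_*$. By (5), the event $|\hat\beta-\beta_i|\ge\epsilon/2$ has probability at least $3/8$ under one of the hypotheses.

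It remains to show that the priors concentrate on $\mathcal P$. By Chebyshev's inequality, Assumption 3 fails with probability at most $2/s\le1/16$. Put $x=\kappa/(\delta^2\log^4k)$. Condition (1) implies $x\ge\log k\ge1$. The variance bound in Assumption 1 fails in some cluster with probability at most
$$4sk\,e^{-x/(24c_*^2)}=4k^4(\log^4k)\,x\,e^{-x/(24c_*^2)}\le4e^{9x-x/(24c_*^2)}\le\frac1{16},$$
after decreasing $c_*$ if necessary.

Some member of $\mathcal P$ therefore satisfies $\mathbb P[|\hat\beta-\beta|\ge\epsilon/2]\ge3/8-1/8=1/4$. Finally, $\epsilon\asymp\delta/(k\kappa)=\sqrt{k/(s\kappa)}$ and $k\ge K_*/2$. ■

### VII.4. Proof of Corollary 1

Part (i) combines Theorems 2 and 3.

For (ii), put $\delta'=\delta/J$ and $\Omega_g'=(1-\delta')\Omega_g+\delta'I$. Then $\lambda_{\min}(\Omega'_g)\ge\delta'$ and $\|\Omega_g'-\Omega_g\|\le(J-1)\delta'$. The ball of radius $\delta'$ around $\Omega_g'$ thus lies in the original ball. Also $\delta'\log^5J\le22\le\kappa$ and $s\delta'^2/\kappa\ge J^3$. Theorem 3 applied to the smaller balls gives the lower bound, and Theorem 2 gives the upper bound.

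For (iii), designate one strong SNP in each of $s$ strong clusters. The number retained is $s'\sim\mathrm{Bin}(s,1/J)$. Given the choice of SNPs, and provided $s'\ge1$, Theorem 2 applies with clusters of size one and $\delta=0$. Since $\mathbb E[1/(s'+1)]\le J/s$, the risk is $\lesssim\sqrt{J/(s\kappa)}+e^{-s/J}$. When $s\ge J\kappa$, we have $e^{-s/J}\le J/s\le\sqrt{J/(s\kappa)}$. ■

### VII.5. Proof of Lemma 2

We first relate vectors with $n$ nonzero coordinates to vectors with $k$ nonzero coordinates. We then average over $n$ and over a scale parameter.

**An exact recursion.** Fix $1\le n\le k$ and $v\in(1,2)$. Choose a uniformly random set $\mathcal S\subset\{1,\dots,k\}$ of size $n$. On $\mathcal S$, let the $t_j$ be independent and uniform on $[0,v]$, and put $q_j=v-t_j$. Off $\mathcal S$, put $t_j=q_j=0$. Choose $j$ uniformly from $\mathcal S$ and, if $n\ge2$, choose $l$ uniformly from $\mathcal S\setminus\{j\}$. Define the following smooth functions of $v$, where the last three require $n\ge2$:
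$$\mathsf A_n=\mathbb E[q_jf_j],\qquad\mathsf B_n=\mathbb E[t_jf_j],\qquad\mathsf C_n=\mathbb E[q_jt_l\,\partial_lf_j],$$
$$\mathsf P_n=\mathbb E[q_jq_l\,\partial_lf_j],\qquad\mathsf R_n=\mathbb E[(q_jt_l+t_jq_l)\,\partial_lf_j].$$
Set $\mathsf C_1=0$, and let a dot denote $v\,d/dv$. For $y$ uniform on $[0,v]$ and smooth $\psi$, direct calculation gives
$$\mathbb E[(v-y)\psi'(y)]=\mathbb E[\psi(y)]-\psi(0),$$
$$v\frac d{dv}\mathbb E[\psi(y)]=\mathbb E[y\psi'(y)],\qquad v\frac d{dv}\mathbb E[(v-y)\psi(y)]=\mathbb E[y\psi(y)].$$
Applying the first identity to coordinate $l$ yields
$$\mathsf A_n-\mathsf A_{n-1}=\mathsf P_n,\qquad\mathsf B_n-\mathsf B_{n-1}=\mathsf R_n-\mathsf C_n\qquad(n\ge2).\tag{6}$$
Applying the third to coordinate $j$, and the second to the other coordinates in $\mathcal S$, yields
$$\dot{\mathsf A}_n=\mathsf B_n+(n-1)\mathsf C_n\qquad(n\ge1).\tag{7}$$
Subtract consecutive instances of (7) and use (6). This gives
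$$(n-2)(\mathsf C_n-\mathsf C_{n-1})=\dot{\mathsf P}_n-\mathsf R_n.$$

Now start from $\mathsf B_n=\dot{\mathsf A}_n-(n-1)\mathsf C_n$, telescope both terms up to $k$, and use (7) at $k$. Put $\theta_{1i}=0$, and $\theta_{ni}=(n-1)/(i-2)\in[0,1]$ for $2\le n<i\le k+1$. We obtain
$$\mathsf B_n=(1-\theta_{n,k+1})\dot{\mathsf A}_k+\theta_{n,k+1}\mathsf B_k-\sum_{i=n+1}^k\Big\{(1-\theta_{ni})\dot{\mathsf P}_i+\theta_{ni}\mathsf R_i\Big\}.\tag{8}$$

**The weights.** Let $\ell=\log k\ge1$ and $\chi(v)=\exp\{-1/((v-1)(2-v))\}$. Then $|\chi'|\le\chi\log^2(1/\chi)$. Considering separately $\chi\ge k^{-2}$ and $\chi<k^{-2}$ shows that
$$\chi+|\chi'|\lesssim\min\{1,\ \ell^2\chi+1/k\}.\tag{9}$$
Define
$$a_n(v)=\chi^2\Big(\mathbf 1(n=1)+\frac1{n^2\ell}\Big)+\frac\chi{nk},\qquad d_n=\frac1{kn^2}+\frac1{k^2}+\frac{\mathbf 1(n=k)}k,$$
and $\rho_n=a_n+d_n$. The total mass $\bar\rho=\sum_n\int_1^2\rho_n\,dv$ is at least $\int_1^2\chi^2dv$, an absolute positive constant. Also $\sum_nd_n\le4/k$. For $2\le i\le k+1$, put
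$$F_i=\frac d{dv}\Big[v\sum_{n<i}na_n(1-\theta_{ni})\Big],\qquad H_i=\sum_{n<i}na_n\theta_{ni}.$$
Since $\sum_{n\le k}1/(n\ell)\le2$,
$$|F_i|+H_i\lesssim(\chi+i/k)(\chi+|\chi'|).\tag{10}$$
Multiply (8) by $na_n$, sum over $n$, and integrate by parts in $v$. The boundary terms vanish because $\chi$ does, so
$$\sum_n\int na_n\mathsf B_n\,dv=\int\Big\{H_{k+1}\mathsf B_k-F_{k+1}\mathsf A_k+\sum_{n=2}^k(F_n\mathsf P_n-H_n\mathsf R_n)\Big\}dv.\tag{11}$$

**The construction.** Draw $(n,v)$ with density $\rho_n(v)/\bar\rho$, and then draw $t,q$ as above. Set $M=0$ if $n=1$, and otherwise
$$M=\frac{F_n\,qq^\top-H_n\,(qt^\top+tq^\top)}{n(n-1)\rho_n}.$$
For every $n$, set
$$r=\frac{d_n}{\rho_n}\,t+\mathbf 1(n=k)\,\frac{H_{k+1}t-F_{k+1}q}{k\rho_k}.$$
Since $\mathbb E[t^\top f]=\bar\rho^{-1}\sum_n\int n\rho_n\mathsf B_n\,dv$, equation (11) is exactly (iii) with $M$ in place of $M_0-M_1$.

At least one coordinate of $t$ is uniform on $[0,v]$ with $v\ge1$, which gives the first part of (i). For the second part, use (9), (10), $d_n\le\rho_n$ and $\rho_k\ge1/k$:
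$$\mathbb E\|r\|_\infty^2\lesssim\sum_n\int\frac{d_n^2}{\rho_n}dv+\int\frac{dv}{k^2\rho_k}\lesssim\frac1k.$$

For (ii), note that
$$n\rho_n\ge\frac{\chi+n/k}k,\qquad n^2\rho_n\ge\frac{\chi^2}\ell+\frac{n\chi}k+\frac1k.$$
Let $\iota_n=(|F_n|+H_n)/\{n(n-1)\rho_n\}$ for $n\ge2$. Combining these two inequalities with (10) and the two bounds in (9) gives, respectively, $n\iota_n\lesssim k$ and $\iota_n\lesssim\ell^3$. Finally,
$$qt^\top+tq^\top=\tfrac12(q+t)(q+t)^\top-\tfrac12(q-t)(q-t)^\top.$$
The vectors $q$ and $q\pm t$ are supported on $\mathcal S$ and have entries bounded by 2. Sorting the three rank-one terms of $M$ by sign gives $M=M_0-M_1$. Each $M_i$ is positive semidefinite, with entries $\lesssim\iota_n$ and operator norm $\lesssim n\iota_n$. ■

### VII.6. Proof of Lemma 3

We work on the first $k$ coordinates and pad vectors and matrices with zeros when $k<J$. Let $L$ be as in Lemma 2, and set
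$$\ell=\log k,\qquad m=16\sqrt\kappa,\qquad b^2=\frac\kappa{k\ell},\qquad u=\frac{c_*\delta\ell^3}k,$$
$$D_i=\frac{\epsilon m^2}{\beta_i}M_i^\circ,\qquad\Sigma_i=\Omega-D_i,\qquad A_i=uI_k+D_i.$$
Since $\epsilon m^2/\beta_i\le c_*\delta/(C_1k)$, Lemma 2(ii) gives $-uI_k\preceq D_i$. Since $\|M_i^\circ\|\le\|M_i\|$, it also gives $\|D_i\|\le c_*\delta$. Thus $A_i$ is positive semidefinite, and $\Sigma_i$ is a correlation matrix within $\delta$ of $\Omega$.

Furthermore, $u\le2c_*\delta$, $\|A_i\|\le3c_*\delta$, and $u/b^2=c_*\delta\ell^4/\kappa\le1$. From $A_i^2\preceq\|A_i\|A_i$ we obtain
$$(A_i^2)_{jj}/b^2\le\sigma^2:=3c_*^2\delta^2\ell^4/\kappa,\qquad\sigma^2+2u\le1/4.\tag{12}$$

**Matching conditional means.** Let $W=mt+b\xi$, where $\xi\sim\mathcal N(0,I_k)$ is independent of $L$. Define
$$V_i=\beta_i(W+A_i\xi/b),\qquad\bar V_i(W)=\mathbb E[V_i\mid W],\qquad\Delta(W)=\bar V_1(W)-\bar V_0(W).$$
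Then
$$V_1-V_0=\epsilon\big\{W+u\xi/b+m^2(M_1^\circ-M_0^\circ)\xi/b\big\}.$$
For a smooth compactly supported field $\psi$, put $f(y)=\mathbb E[\psi(my+b\xi)]$. Gaussian integration by parts gives $\mathbb E[\psi_j(W)\xi_l\mid L]=(b/m)\partial_lf_j(t)$. Lemma 2(iii) therefore implies
$$\mathbb E\big[\psi(W)^\top m^2(M_1^\circ-M_0^\circ)\xi/b\big]=-m\,\mathbb E\big[\psi(W)^\top(t-r)\big].$$
As $\psi$ is arbitrary, $\Delta(W)=\epsilon\,\mathbb E[mr+(b+u/b)\xi\mid W]$. Jensen's inequality and $\mathbb E\|\xi\|_\infty^2\lesssim\ell$ now yield
$$\mathbb E\|\Delta(W)\|_\infty^2\lesssim\epsilon^2(m^2/k+b^2\ell)\lesssim\epsilon^2\kappa/k.\tag{13}$$

**The priors.** Draw $W$ from its marginal law. Given $W$, draw $L_0,L_1$ independently from the conditional law of $L$. Each pair $(L_i,W)$ has the law of $(L,W)$. From now on, $A_i$, $\Sigma_i$ and $V_i$ are computed from $(L_i,W)$, and $\xi_i$ denotes the corresponding value of $\xi$.

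Under hypothesis $i$, given $(W,L_0,L_1)$, draw independently
$$\zeta,\tilde\zeta\sim\mathcal N(0,A_i),\qquad z\sim\mathcal N(0,1),\qquad e_X,e_Y\sim\mathcal N(0,\Sigma_i).$$
Let $d=\Delta(W)/\|\Delta(W)\|_\infty$, with $0/0=0$, and set
$$\gamma=W+\zeta,\qquad\alpha=\beta_i(A_i\xi_i/b-\zeta)+\{V_{1-i}-\bar V_{1-i}(W)\}+\tilde\zeta+zd/2.\tag{14}$$
Let $\mathcal F_i$ be generated by $(L_i,\gamma)$. Define $\Pi_i$ as the distribution of the triple consisting of $\gamma$, $\Sigma_i$ and the conditional law of $\alpha$ given $\mathcal F_i$. Given $\mathcal F_i$, the vectors $e_X,e_Y,\alpha$ are independent, as Assumption 1 requires.

**Parts (i) and (ii).** Given $L_i$, the vectors $A_i\xi_i/b-\zeta$ and $\gamma$ are jointly Gaussian with cross-covariance $A_i-A_i=0$. The first term of $\alpha$ in (14) is therefore centered given $\mathcal F_i$, with coordinate variances at most $\sigma^2+u$.

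The second term is centered given $(L_i,W,\zeta)$, by the conditional independence of $L_0$ and $L_1$. Each of the last two terms is centered given $\mathcal F_i$ and the preceding terms. The four terms are thus conditionally orthogonal, $\mathbb E[\alpha\mid\mathcal F_i]=0$, and
$$\mathbb V[\alpha_j\mid\mathcal F_i]\le\sigma^2+2u+\tfrac14+Q_j,\qquad Q_j=\mathbb E\big[(A_{1-i}\xi_{1-i}/b)_j^2\mid\mathcal F_i\big].$$
This proves (i).

Given $L_{1-i}$, the variable $(A_{1-i}\xi_{1-i}/b)_j$ is centered Gaussian with variance at most $\sigma^2$. Jensen's inequality gives $\mathbb E\exp\{Q_j/(4\sigma^2)\}\le\sqrt2$, so
$$\mathbb P\Big[\max_jQ_j>1/2\Big]\le2k\,e^{-1/(8\sigma^2)}.$$
Together with (12), this proves the variance statement in (ii).

With probability at least $7/8$, the vector $mt$ determined by $L_i$ has a coordinate of at least $2\sqrt\kappa$. Given $L_i$, the corresponding coordinate of $\gamma-mt$ is centered with variance $b^2+u\le2\kappa/k$. By Chebyshev's inequality, it falls below $-\sqrt\kappa$ with probability at most $2/k\le1/8$. Hence $\|\gamma\|_\infty^2\ge\kappa$ with probability at least $3/4$.

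**Part (iii).** The law of $(W,L_0,L_1)$ is the same under both hypotheses. By (14), the observations under hypothesis $i$ are
$$\hat\gamma=W+(\zeta+e_X),\qquad\hat\Gamma=V_0+V_1-\bar V_{1-i}(W)+(\tilde\zeta+e_Y)+zd/2.$$
Given $(W,L_0,L_1)$, the vectors $\zeta+e_X$ and $\tilde\zeta+e_Y$ are independent centered Gaussians. Each has covariance $A_i+\Sigma_i=\Omega+uI_k$, which does not depend on $i$.

The two conditional laws therefore differ only by the shift $\Delta(W)$ in $\hat\Gamma$. This shift is obtained by replacing $z$ with $z+2\|\Delta(W)\|_\infty$. The chain rule, the data processing inequality and (13) give
$$\mathrm{KL}(P_0,P_1)\le2\,\mathbb E\|\Delta(W)\|_\infty^2\lesssim\frac{\epsilon^2\kappa}k\lesssim\frac{c_*^2\delta^2}{k^3\kappa}.$$ ■
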